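\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[Switching angles in harmonic elimination]{Eliminating Three Harmonics Can Require Arbitrarily Many Switching Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textit{Selective Harmonic Elimination} (SHE) asks for a staircase signal with a given fundamental amplitude in which some chosen harmonics vanish. It is usually solved with one switching angle per equation. We prove that no function of the number of equations bounds the number of angles needed. If $h\equiv1\pmod 6$ is large, eliminating the harmonics $h$, $h^2$ and $h^2+6h+2$ takes at least $c\,h^{1/3}$ switches, for every set of levels, on an interval of attainable amplitudes just below the largest one. For two harmonics, a bounded number of switches of a bi-level signal always suffices. We also locate the amplitude at which the phenomenon begins. Up to amplitude $1$, any $k$ harmonics can be eliminated by a bi-level signal with $O(k)$ switches. For every $m_0>1$, however, there is a fixed $k$ for which solvable problems with $k$ harmonics and amplitude below $m_0$ need arbitrarily many switches.
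\end{abstract}

\maketitle

\section{Introduction and motivations}

A power converter outputs a voltage with finitely many possible values, and each change of value dissipates energy. In Selective Harmonic Elimination (SHE), the switching angles are chosen so that the fundamental has a prescribed amplitude $m$ and the harmonics in a finite set $H$ vanish. Since the work of Patel and Hoft \cite{PH}, the usual practice has been to fix a waveform with as many free angles as equations. The resulting systems can be solved completely for small sets $H$ \cite{CTMD}, but they may have no solution.

Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} avoid fixing the waveform. They obtain the signal from a convex optimal control problem, in the more general setting of Selective Harmonic Modulation (SHM), where the target Fourier coefficients are arbitrary. Their bound on the number of switches \cite[Section 5.4]{BEO} depends on the number of levels and on the \textit{highest frequency}. They leave open the minimal number of switches \cite[Section 7]{BEO}, a question raised again in \cite[Section 5]{BZ}.

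For general targets, the dependence on the highest frequency $n$ is unavoidable: the only signal whose $n$-th sine coefficient equals $4/\pi$ is $\sgn(\sin nt)$. In SHE, by contrast, the high-frequency targets are zero, and nothing in the data asks the signal to oscillate. Counting equations suggests that the bound of \cite{BEO} could be improved, for these targets, to one depending on $|H|$ instead of $\max H$. We show that no method can achieve this, and we determine where the failure starts. Our contributions are the following.
\begin{enumerate}
\item[1.] We give explicit sets of \textit{three} harmonics whose elimination, at amplitudes near the largest attainable one, takes at least $c\,(\max H)^{1/6}$ switches. This holds for every set of levels.
\item[2.] We prove that three is the least such number. Any two harmonics can be eliminated, at any attainable amplitude, by a bi-level signal with a bounded number of switches.
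\item[3.] We prove that the threshold in the amplitude is $m=1$, the onset of overmodulation. For $m\le1$, a bi-level signal with at most $8|H|+9$ switches exists. On any larger range $[0,m_0]$, the number of switches is unbounded for some fixed value of $|H|$.
\end{enumerate}

Let us comment on the closest earlier results. Upper bounds that are linear in the largest frequency hold for discrete-valued optimal controls of linear systems \cite[Theorem 5]{INO}. Lower bounds that are linear in the time horizon were recently proved for time-optimal controls with oscillatory modes \cite{DOM}. There the adjoint vector is fixed and the target is whichever state it produces, as in the square-wave example above. Here the target is prescribed, and the bound must hold for every signal reaching it. We know of no earlier lower bound for SHE that is superlinear in $|H|$. The upper bound for $m\le1$ is included for comparison. It follows from the Hobby--Rice theorem \cite{HR} by a halving argument of the kind used in \cite{SW,LSV}.

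The paper is organized as follows. Section \ref{sec:form} states the problem, and Section \ref{sec:L1} relates it to approximation in $L^1$. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} contains conclusions and open questions.

\section{Mathematical formulation of the SHE problem}\label{sec:form}

We use the setting of \cite{BEO}. Let $\cU\subset[-1,1]$ be a finite set of levels containing $\pm1$, and let $g\le2$ be the largest gap between consecutive levels. A \textit{staircase signal} is a step function $u:[0,\pi)\to\cU$ whose jumps join consecutive levels. Its jump points in $(0,\pi)$ are the \textit{switching angles}, or switches. The signal is extended by $u(t+\pi)=-u(t)$, and for odd $j$ its Fourier coefficients are
\[
a_j=\frac2\pi\int_0^\pi u(t)\cos jt\,dt,\qquad b_j=\frac2\pi\int_0^\pi u(t)\sin jt\,dt.
\]

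\begin{problem}[SHE]\label{pb}
Given a finite set $H$ of odd integers larger than $1$ and an amplitude $m\ge0$, find a staircase signal with $b_1=m$, $a_1=0$, and $a_j=b_j=0$ for all $j\in H$.
\end{problem}

\begin{definition}
We denote by $M_\cU(H,m)$ the least number of switching angles of a solution to Problem \ref{pb}, with value $+\infty$ if there is none. In the bi-level case $\cU=\{-1,1\}$ we write $M(H,m)$.
\end{definition}

Our lower bounds use only the conditions on the $b_j$, and the signals in our upper bounds have all $a_j$ equal to zero. The results therefore remain true if some conditions $a_j=0$ are dropped.

\section{SHE via approximation in $L^1$}\label{sec:L1}

Let $I=(0,\pi/2)$ and define
\begin{gather*}
\cK(H)=\Big\{u\in L^\infty(I):\ |u|\le1,\ \int_Iu\sin jt\,dt=0\ \text{ for } j\in H\Big\},\qquad m(u)=\frac4\pi\int_Iu\sin t\,dt,\\
m^*(H)=\max_{u\in\cK(H)}m(u),\qquad \cP(H)=\sin t+\operatorname{span}\{\sin jt:\ j\in H\}.
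\end{gather*}
We write $\Var$ for the essential total variation on $I$. If $u$ solves Problem \ref{pb} with $M$ switches, then $\bar u(t)=\frac12(u(t)+u(\pi-t))$ satisfies
\begin{equation}\label{eq:sym}
\bar u\in\cK(H),\qquad m(\bar u)=m,\qquad \Var\bar u\le gM/2.
\end{equation}
Conversely, any $u\in\cK(H)$ extends to an odd function on $\R$ that is symmetric about $\pi/2$. This extension has the Fourier coefficients required in Problem \ref{pb}, with $m=m(u)$.

For $u\in\cK(H)$ and $p\in\cP(H)$ we have $\int_Iup=\frac\pi4m(u)$, and hence
\begin{equation}\label{eq:gap}
\|p\|_{L^1(I)}-\frac\pi4m(u)=\int_I|p|\,|u-\sgn p|\,dt.
\end{equation}
The next proposition collects standard facts. The first is classical $L^1$ duality \cite{KN}, the second uses the penalization of \cite{BEO,BZ}, and the third is the two-impulse cancellation of input shaping \cite{SS}.

\begin{proposition}\label{prop:basic}
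\begin{enumerate}
\item[(i)] The maximum $m^*(H)$ is attained by a unique $u_H\in\cK(H)$, and $u_H=\sgn p$ for every $p\in\cP(H)$ of minimal $L^1$-norm. Moreover, $1<m^*(H)\le4/\pi$.
\item[(ii)] For every $\cU$, Problem \ref{pb} is solvable if $0\le m<m^*(H)$, and unsolvable if $m>m^*(H)$.
\item[(iii)] For every odd $j\ge3$, we have $\cos(\frac\pi{2j})\,m^*(H)\le m^*(H\cup\{j\})\le m^*(H)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Elements of $\cP(H)$ have finitely many zeros in $I$, so the norm is differentiable on $\cP(H)$. At a minimizer $p$, stationarity says that $\sgn p\in\cK(H)$. By \eqref{eq:gap}, $\sgn p$ is the only maximizer. The function $\sin t$ is a different element of $\cK(H)$, so $m^*(H)>1$. The upper bound is clear.

(ii) The second claim follows from \eqref{eq:sym}. If $m<m^*(H)$, the target is reached by $(m/m^*(H))u_H$, whose sup-norm is less than $1$. It is therefore interior to the set of targets reached by functions with $|u|\le1$. Let $\mathcal L$ be the piecewise affine interpolant of $(u-1)^2$ at the points of $\cU$; its slopes are distinct and nonzero. Minimize $\int_0^\pi\mathcal L(u)\,dt$ subject to $|u|\le1$ and the exact constraints. Since the target is interior, there is a Lagrange multiplier. That is, a minimizer $u(t)$ minimizes $\mathcal L(u)-\mu(t)u$ for a.e.\ $t$, where $\mu$ is a trigonometric polynomial without constant term. As $\mu$ is continuous and equals each slope only finitely often, $u$ is a staircase signal.

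(iii) Averaging the translates of $u_H$ by $\pm\pi/(2j)$ multiplies $b_n$ by $\cos(n\pi/(2j))$.
\end{proof}

\section{Bounds on the number of switching angles}\label{sec:main}

\subsection{The threshold in the number of harmonics}

\begin{theorem}\label{th:three}
There are absolute constants $c,C,h_0>0$ with the following property. Let $h\ge h_0$ satisfy $h\equiv1\pmod6$, and let
\[
H=\{h,\ h^2,\ h^2+6h+2\}.
\]
Then there is $m_h\in(0,m^*(H))$ such that, for every set of levels $\cU$,
\[
\frac cg\,h^{1/3}\le M_\cU(H,m)<\infty\qquad\text{for all } m\in[m_h,m^*(H)).
\]
Moreover, $M(H,m_h)\le Ch^{1/3}$.
\end{theorem}

\begin{remark}
For these targets, the lower bound also holds for the penalized optimal controls of \cite[Section 4]{BEO} once the penalization parameter $\varepsilon$ is small enough. Indeed, their residual is $O(\sqrt\varepsilon)$ by \cite[Section 4]{BEO}. If they had fewer than $ch^{1/3}/g$ switches along a sequence $\varepsilon\to0$, symmetrization and Helly's theorem would give an element of $\cK(H)$ contradicting \eqref{eq:var} below.
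\end{remark}

\begin{theorem}\label{th:two}
There is an absolute constant $C$ such that $M(H,m)\le C$ whenever $|H|\le2$ and $0\le m\le m^*(H)$.
\end{theorem}

\subsection{The threshold in the amplitude}

The amplitudes $m_h$ in Theorem \ref{th:three} tend to $4/\pi$. With more harmonics, but still a fixed number, unboundedness occurs arbitrarily close to $m=1$.

\begin{theorem}\label{th:threshold}
For every $m_0>1$ there is $k\in\mathbb N$ with the following property. For every $K\in\mathbb N$, there are a set $H$ with $|H|=k$ and an amplitude $0\le m<m^*(H)<m_0$ such that $K\le M_\cU(H,m)<\infty$ for every $\cU$.
\end{theorem}

The next result shows that $m_0>1$ is necessary. It also shows that examples of this kind must have amplitudes close to $m^*(H)$.

\begin{proposition}\label{prop:upper}
If $0\le m\le1$, then $M(H,m)\le8|H|+9$. If $0<\delta<1$ and $0\le m\le(1-\delta)m^*(H)$, then $M(H,m)\le8|H|+8+\delta^{-1/2}$.
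\end{proposition}

\section{Proofs of Theorems \ref{th:three}, \ref{th:two} and \ref{th:threshold}}\label{sec:proofs}

Theorems \ref{th:three} and \ref{th:two} are proved in subsections \ref{ss:three} and \ref{ss:two}, and Theorem \ref{th:threshold} in subsections \ref{ss:base}--\ref{ss:transfer}. All upper bounds use the inequality
\begin{equation}\label{eq:round}
M(H,m(u))\le\Var u+8(|H|+1)\qquad\text{for } u\in\cK(H)\text{ with } m(u)\ge0.
\end{equation}
It is proved, together with Proposition \ref{prop:upper}, in subsection \ref{ss:round}.

\subsection{Proof of Theorem \ref{th:three}}\label{ss:three}

The best signal eliminating $h$ also eliminates $h^2$, but leaves a small residue at $h^2+6h+2$. We will see that the residue can be removed, with very little loss of amplitude, by about $h^{1/3}$ narrow pulses, and that a signal with far fewer pulses loses more. In this subsection $h$ is large, limits are taken as $h\to\infty$, and $c,C$ denote positive absolute constants.

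\medskip\noindent\textbf{Step 1: rescaling.} We use the variable $s=ht\in(0,\pi h/2)$ and set
\[
\theta=\frac\pi3,\qquad\omega=3+\frac1h,\qquad\Lambda=h+\omega,\qquad w=h^{-2/3}.
\]
The three frequencies become $1$, $h$ and $h+2\omega$. The corresponding sines span the same space as $\sin s$ and
\begin{align*}
r(s)&=\sin hs-\sin s,\\
q(s)&=\sin(h+2\omega)s-\sin hs-\beta\sin s=2\sin\omega s\cos\Lambda s-\beta\sin s.
\end{align*}
Here $\beta$ is chosen so that $q(\theta)=0$. Since $|\sin\omega\theta|\le\pi/(3h)$, we have $\beta=O(1/h)$. Also $r(\theta)=0$, because $h\equiv1\pmod6$.

Let $u_0=\sgn(s-\theta)$. When $\nu h$ is an odd integer, $\int u_0\sin\nu s\,ds=(2\cos\nu\theta-1)/\nu$. Hence a function $u=u_0+v$ with $|u|\le1$ belongs to $\cK(H)$ if and only if
\begin{equation}\label{eq:constr}
\int v\sin s=0,\qquad\int vr=0,\qquad\int vq=\mu:=\frac{1-2\cos(\frac\pi3+\frac{2\pi}{3h})}{h+2\omega}.
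\end{equation}
Note that $w^3=h^{-2}$ and $h^2\mu\to2\pi/\sqrt3$.

\medskip\noindent\textbf{Step 2: a polynomial that nearly vanishes many times.} Define
\begin{equation}\label{eq:P0}
P_0(s)=h\sin\frac sh-\gamma\sin s,\qquad\gamma=\frac{h\sin(\theta/h)}{\sin\theta},
\end{equation}
and let $P=P_0+\kappa q$, where $\kappa=(\gamma-1)/(2\omega-\beta)$. Then $P_0(\theta)=0$, and
\[
\gamma\to\gamma_\infty=\frac{2\pi}{3\sqrt3}=1.209\ldots,\qquad\kappa\to\frac{\gamma_\infty-1}6<0.035.
\]
We claim that
\begin{align}
c\,s(s^2+1-\cos\Lambda s)\le-P(s)&\le Cs(s^2+1-\cos\Lambda s),&|q(s)|&\le7s&&(0<s\le1),\label{eq:near}\\
\tfrac1{30}|s-\theta|\le u_0(s)P(s)&\le C|s-\theta|,&|q(s)|&\le9|s-\theta|&&(s\ge1).\label{eq:far}
\end{align}

The bound on $q$ in \eqref{eq:near} is immediate. For the bounds on $P$, write
\[
-P=G+2\kappa\sin\omega s\,(1-\cos\Lambda s),\qquad G=(\gamma+\kappa\beta)\sin s-h\sin\frac sh-2\kappa\sin\omega s.
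\]
The function $G$ is odd, and $G'(0)=0$ by the choice of $\kappa$. It converges in $C^3([0,1])$ to
\[
G_\infty(s)=\gamma_\infty\sin s-s-\tfrac13(\gamma_\infty-1)\sin3s,
\]
so $G/s^3\to G_\infty/s^3$ uniformly on $(0,1]$. With $y=\cos s$,
\[
G_\infty'(s)=(1-y)\big(4(\gamma_\infty-1)y(1+y)-1\big).
\]
The last factor is positive at $s=0$ and strictly decreasing on $[0,\theta]$. As $G_\infty(0)=G_\infty(\theta)=0$, the function $G_\infty$ is positive on $(0,\theta)$ and has a zero of order exactly three at $0$. Since $1<\theta$, we obtain $cs^3\le G\le Cs^3$ on $[0,1]$. Since $\omega\le3.1<\pi$, we also have $cs\le\sin\omega s\le Cs$ there. This proves \eqref{eq:near}.

For \eqref{eq:far}, the identity
\[
q(s)=2(\sin\omega s-\sin\omega\theta)\cos\Lambda s+2\sin\omega\theta\,(\cos\Lambda s-\cos\Lambda\theta)-\beta(\sin s-\sin\theta)
\]
gives $|q(s)|\le(6+2\pi/3+o(1))|s-\theta|$. Thus $\kappa|q(s)|\le0.3\,|s-\theta|$. On $[1,2\pi-1]$ we have $P_0'\ge1-\gamma_\infty\cos1-o(1)>1/3$. For $s\ge2\pi-1$ we have $P_0\ge2s/\pi-\gamma\ge s/3$. Hence $u_0P_0\ge|s-\theta|/3$ for $s\ge1$. Together with $|P_0'|\le3$, this proves \eqref{eq:far}.

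In particular $\sgn P=u_0$. As $P(ht)/h\in\cP(H)$, identity \eqref{eq:gap} becomes
\begin{equation}\label{eq:E}
E(u):=\int|P|\,|u-u_0|\,ds=\int|P|\,ds-\frac\pi4h^2m(u),\qquad u\in\cK(H).
\end{equation}

\medskip\noindent\textbf{Step 3: an admissible function with small loss.} Consider those points $s_i=2\pi i/(h-1)$, $i\in\mathbb N$, which lie in $[w,2w]$. Their number is asymptotic to $hw/(2\pi)$, and their sum to $3hw^2/(4\pi)$. Let $\chi_+$, $\chi_-$ and $\chi_0$ be the characteristic functions of
\[
\bigcup_i(s_i,s_i+w/h),\qquad\bigcup_i(s_i-w/h,s_i),\qquad(\theta,\theta+h^{-2}).
\]
We have $r(s_i)=0$. For $|s-s_i|\le w/h$, both $hs$ and $\Lambda s$ equal $2\pi i+O(w)$, so $r'(s)=(1+o(1))h$ and $q(s)=(6+o(1))s$. Therefore
\[
h^2\int\chi_\pm\,(\sin s,\,r,\,q)\to\Big(\frac3{4\pi},\,\pm\frac1{4\pi},\,\frac9{2\pi}\Big),\qquad h^2\int\chi_0\,(\sin s,\,r,\,q)\to\Big(\frac{\sqrt3}2,\,0,\,0\Big).
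\]
These three vectors are linearly independent. Thus \eqref{eq:constr} has a solution $v=\alpha_+\chi_++\alpha_-\chi_--\alpha_0\chi_0$, with
\[
\alpha_\pm\to\frac{2\pi^2}{9\sqrt3}=1.26\ldots,\qquad\alpha_0\to\frac{2\pi}9=0.69\ldots
\]
Both limits lie in $(0,2)$. Hence $u_1=u_0+v$ takes values in $[-1,1]$ and belongs to $\cK(H)$.

Set $m_h=m(u_1)$. Then $m_h\to4/\pi$, and $m_h<m^*(H)$ because $u_1$ takes values other than $\pm1$. Since $\Var u_1\le Chw=Ch^{1/3}$, the upper bound in the theorem follows from \eqref{eq:round}. The supports of $\chi_\pm$ have measure $O(w^2)$, and $|P|\le Cw^3$ on them by \eqref{eq:near}. Using \eqref{eq:far} for $\chi_0$, we get
\begin{equation}\label{eq:E1}
E(u_1)\le C(w^5+h^{-4})\le Cw^5.
\end{equation}

\medskip\noindent\textbf{Step 4: a small loss forces a large variation.} Let $u=u_0+v\in\cK(H)$ satisfy $m(u)\ge m_h$. By \eqref{eq:E} and \eqref{eq:E1}, $E(u)\le Cw^5$. For a constant $R\ge1$ and integers $0\le i\le Rw\Lambda$, put
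\[
B_i=\{s>0:\ |\Lambda s-2\pi i|\le Rw\},\qquad B_i'=\{s:\ \pi/2\le\Lambda s-2\pi i\le3\pi/2\},
\]
and let $B=\bigcup_iB_i$. For large $h$, the intervals $B_0,B_0',B_1,B_1',\dots$ are disjoint and occur in this order. They lie in $(0,7Rw)\subset(0,1)$, where $v=u+1\ge0$.

If $s\notin B$, then $s\ge Rw$ or $\dist(\Lambda s,2\pi\mathbb Z)\ge Rw$. By \eqref{eq:near} and \eqref{eq:far}, $|P|\ge cR^2w^2|q|$ outside $B$, with $c$ independent of $R$. Hence
\[
\int_{B^c}|vq|\le\frac{CE(u)}{R^2w^2}\le\frac{Cw^3}{R^2}.
\]
Fix $R$ so that this is at most $\mu/2$. By \eqref{eq:constr}, $\int_Bv|q|\ge\mu/2\ge cw^3$. Since $|q|\le Cw$ on $B$ and $|B_i|\le Cw/h$, it follows that
\[
\sum_i\operatorname*{ess\,sup}_{B_i}v\ge c\,hw.
\]
On the other hand, $|B_i'|=\pi/\Lambda$, and $|P|\ge c/h$ on $B_i'$ by \eqref{eq:near}. So
\[
\sum_i\operatorname*{ess\,inf}_{B_i'}v\le Ch^2E(u)\le Cw^2.
\]
The variation of $u$ is at least the difference of these two sums. We have proved that
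\begin{equation}\label{eq:var}
\Var u\ge c\,h^{1/3}\qquad\text{for all } u\in\cK(H)\text{ with } m(u)\ge m_h.
\end{equation}
The theorem follows from \eqref{eq:sym} and Proposition \ref{prop:basic}(ii). \qed

\subsection{Proof of Theorem \ref{th:two}}\label{ss:two}

By \eqref{eq:round}, applied to $(m/m^*(H))u_H$, it suffices to bound the number of switches of $u_H$. For $H=\emptyset$ we have $u_H=1$.

\medskip\noindent\textbf{Step 1: one harmonic.} Let $h\ge3$ be any odd integer, and define $P_0$ by \eqref{eq:P0}. Then $1.18<\gamma<1.21$. On $[0,\pi/2]$ the function $P_0$ is convex, vanishes at $0$ and $\pi/3$, and satisfies $P_0(\pi/6)<-0.06$. For $\pi/2\le s\le\pi h/2$ we have $h\sin(s/h)\ge\max\{3/2,2s/\pi\}$, so $P_0(s)\ge cs$. Consequently, with an absolute constant $c>0$,
\begin{equation}\label{eq:one}
\sgn(s-\pi/3)\,P_0(s)\ge c\min\{s,|s-\pi/3|\}.
\end{equation}
Since $\sgn(ht-\pi/3)\in\cK(\{h\})$, identity \eqref{eq:gap} shows that this function is $u_{\{h\}}$.

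\medskip\noindent\textbf{Step 2: a rescaled limit.} Suppose that the number of switches of $u_H$ tends to infinity along a sequence of sets $H=\{h,n\}$ with $h<n$. Then $n\to\infty$. We pass to subsequences freely, and constants may depend on the sequence. Let $h/n\to\rho\in[0,1]$, and define
\[
\begin{array}{llll}
p_0(t)=P_0(ht)/h,&t_0=\pi/(3h),&X=\R&\text{if }\rho=0,\\
p_0(t)=\sin t,&t_0=0,&X=(0,\infty)&\text{if }\rho>0.
\end{array}
\]
Put $u_0=\sgn p_0$, $\Theta=\{0,t_0\}$ and $D=\{u_H\ne u_0\}$. In both cases $|p_0|\ge c\dist(\cdot,\Theta)$. Proposition \ref{prop:basic}(iii) gives $m^*(H)\ge m(u_0)-Cn^{-2}$. By \eqref{eq:gap},
\begin{equation}\label{eq:D}
\int_D\dist(t,\Theta)\,dt\le Cn^{-2}.
\end{equation}

Let $p\in\cP(H)$ have minimal norm, and write
\[
p=p_0+\frac1n\big(A\sin nt+Bf(t)\big),\qquad f(t)=\begin{cases}\sin ht&\text{if }\rho<1,\\[3pt] \dfrac n{n-h}(\sin nt-\sin ht)&\text{if }\rho=1.\end{cases}
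\]
Set $t=t_0+x/n$. Locally uniformly in $x$, we have $np_0(t)\to\sigma x$ with $\sigma>0$, and $\sin nt\to\sin(x+\phi)$, where $\phi=0$ if $\rho>0$. Likewise $f(t)\to f_\infty(x)$, where $f_\infty$ is $\sqrt3/2$, $\sin\rho x$ or $x\cos x$ according as $\rho=0$, $0<\rho<1$ or $\rho=1$. By \eqref{eq:D} and Fatou's lemma, every locally uniform limit $Q$ of positive multiples of $p(t_0+x/n)$ satisfies
\begin{equation}\label{eq:finite}
\int_{\{x\in X:\ xQ(x)<0\}}|x|\,dx<\infty.
\end{equation}
If $(A,B)$ were unbounded, some such $Q$ would be a nontrivial combination of $\sin(x+\phi)$ and $f_\infty$. For $\rho=0$ this is a nonzero periodic function on $\R$. For $\rho>0$ it is negative on a subset of $(0,\infty)$ of infinite measure. Both contradict \eqref{eq:finite}. So we may assume $(A,B)\to(A_\infty,B_\infty)$.

\medskip\noindent\textbf{Step 3: the zeros of $p$ in $I$ lie within $C/n$ of $\Theta$.} For $\rho<1$ this follows from $|p-p_0|\le C/n$. Let $\rho=1$. Since $\Delta=(n-h)/2$ is an integer, $|f(t)|/n\le|\sin\Delta t|/\Delta\le\sin t$. It therefore suffices to prove $|B_\infty|<1$. We apply \eqref{eq:finite} to
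\[
Q(x)=x(1+B_\infty\cos x)+A_\infty\sin x.
\]
This excludes $|B_\infty|>1$. If $|B_\infty|=1$ and $A_\infty\ne0$, then next to every large zero $x_i$ of $1+B_\infty\cos x$ there is an interval of length $|A_\infty|/x_i$ on which $Q<0$. This also contradicts \eqref{eq:finite}.

Finally, suppose that $|B_\infty|=1$ and $A_\infty=0$. Then $Q>0$ a.e.\ in $X$, so $n|D\cap(0,R/n)|\to0$ for every $R$. By \eqref{eq:D}, $n|D\setminus(0,R/n)|\le C/R$. Hence $n|D|\to0$, which contradicts
\[
0=\int_Iu_H\sin nt\,dt=\frac1n-2\int_D\sin nt\,dt.
\]

\medskip\noindent\textbf{Step 4: conclusion.} For $t_*=0$ and for $t_*=t_0$, the functions $np(t_*+x/n)$ converge locally uniformly in $x\in\mathbb C$. The limit is not identically zero. Indeed, for $\rho=1$ it is the function $Q$ of Step 3, and for $\rho<1$ it is a nonzero linear function plus a function bounded on $\R$. By Hurwitz's theorem and Step 3, the number of zeros of $p$ in $I$ stays bounded. This contradicts the choice of the sequence. \qed

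\subsection{Proof of Theorem \ref{th:threshold} - Part 1: the low harmonics}\label{ss:base}

We first eliminate a block of low harmonics, which brings $m^*$ below $m_0$. We then add three high harmonics, chosen through their phases at the switching angles of the block.

For odd $J$, let $H^J=\{3,5,\dots,J\}$. The sines of odd order are complete in $L^2(I)$, so every weak limit of $u_{H^J}$ is a multiple of $\sin t$ bounded by $1$. Hence $m^*(H^J)\to1$.

The span of $\sin t,\sin3t,\dots,\sin Jt$ consists of the functions $R(\sin^2t)\sin t$, with $R$ a polynomial of degree at most $(J-1)/2$. Thus $u_0=u_{H^J}$ has $d\le(J-1)/2$ switches $\theta_1<\dots<\theta_d$ in $I$. For a suitable sign of $\kappa$, the function
\[
p_0(t)=\kappa\sin t\prod_{i=1}^d(\sin^2t-\sin^2\theta_i)
\]
satisfies $\sgn p_0=u_0$. Its coefficient of $\sin t$ is positive because $\int_Iu_0p_0>0$. We can therefore normalize $p_0\in\cP(H^{2d+1})$, and then $u_0=u_{H^{2d+1}}$ by \eqref{eq:gap}. Since $m^*(H)>1$ for every finite $H$, it follows that $d\to\infty$ as $J\to\infty$.

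Replacing $J$ by $2d+1$, we may assume that $J=2d+1$ is as large as we wish and that $m^*(H^J)<m_0$. The square matrix $(\sin j\theta_i)_{j\in H^J,\,1\le i\le d}$ is invertible. Indeed, a combination of these sines vanishing at all the $\theta_i$ is a multiple of $p_0$ without a $\sin t$ term.

Put $\theta_0=0$, and let $\sigma_i=p_0'(\theta_i)\ne0$ and $\epsilon_i=\sgn\sigma_i$ for $0\le i\le d$. From now on, $\theta$ denotes the point $(\theta_1,\dots,\theta_d)$ of $\mathbb T^d=(\R/2\pi\mathbb Z)^d$. For odd $n$, integration by parts gives
\begin{equation}\label{eq:F}
\int_Iu_0\sin nt\,dt=\frac{F(n\theta)}n,\qquad F(\phi)=\epsilon_0+2\sum_{i=1}^d\epsilon_i\cos\phi_i.
\end{equation}
To tune the high harmonics, we need the phases $n\theta$ to take infinitely many values. We prove this using the mean square of the conjugates of a sum of roots of unity, a tool from \cite{Cassels}.

\begin{lemma}\label{lem:irr}
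If $J$ is large enough, some $\theta_i/\pi$ is irrational.
\end{lemma}

\begin{proof}
Let $Z$ consist of the $J$ distinct numbers $\epsilon_0$ and $\epsilon_ie^{\pm\mathrm i\theta_i}$, $1\le i\le d$. For odd $j$ we have $F(j\theta)=\sum_{\zeta\in Z}\zeta^j$. This vanishes for $j\in H^J$, while $\alpha:=F(\theta)>0$. Therefore
\[
\prod_{\zeta\in Z}\frac{1+\zeta z}{1-\zeta z}=\exp\Big(2\sum_{j\text{ odd}}F(j\theta)\frac{z^j}j\Big)=e^{2\alpha z}+O(z^{J+2}).
\]
Suppose that every $\zeta\in Z$ is a root of unity. Then the coefficient $(2\alpha)^J/J!$ of $z^J$ is a nonzero algebraic integer of the cyclotomic field $\mathbb Q(Z)$, so its norm has modulus at least $1$. The geometric mean of the moduli of the Galois conjugates of $\alpha$ is thus at least $(J!)^{1/J}/2\ge J/(2e)$. Their mean square is then at least $J^2/30$.

This mean square is the sum, over $\zeta,\zeta'\in Z$, of the Galois averages of $\zeta/\zeta'$. The Galois average of a root of unity of order $q$ has modulus at most $1/\varphi(q)$, where $\varphi$ is Euler's function. Only a finite number $C$ of roots of unity have $\varphi(q)<100$. For fixed $\zeta$ the ratios $\zeta/\zeta'$ are distinct, so the mean square is at most $J(C+J/100)$. This is a contradiction for large $J$.
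\end{proof}

Fix such a $J$, and let $\Gamma\subset\mathbb T^d$ be the closure of $\{n\theta:\ n\text{ odd}\}$. By Lemma \ref{lem:irr}, $\Gamma$ is a coset of an infinite closed subgroup. It is therefore invariant under translation by $\R\xi$ for some $\xi\in\R^d\setminus\{0\}$. For $j\in H^J$ we have $F(j\theta)=0$, and the derivative of $F$ at $j\theta$ in the direction $\xi$ is $-2\sum_i\epsilon_i\xi_i\sin j\theta_i$. By the invertibility noted above, this is nonzero for some $j\in H^J$. For this $j$, and after changing the sign of $\xi$ if needed, set
\[
\phi(\tau)=j\theta+\tau\xi\in\Gamma,\qquad\psi(\tau)=F(\phi(\tau)),\qquad\text{so that}\quad\psi(0)=0,\quad\psi'(0)>0.
\]
We denote the components of $\phi(\tau)$ by $\phi_i(\tau)$, and put $\phi_0(\tau)=0$.

\subsection{Proof of Theorem \ref{th:threshold} - Part 2: a limit problem}\label{ss:limit}

Let $X_0=(0,\infty)$, and let $X_i=\R$ for $1\le i\le d$. The set $X_i$ models a magnified neighbourhood of $\theta_i$. Let $(\lambda_1,\lambda_2,\lambda_3)=(1,2,\lambda)$, where $\lambda\ge3$ is an integer. For $\tau\in\R^3$ and $z=(e_1,\dots,e_d,z_1,z_2,z_3)\in\R^{d+3}$, put $e_0=0$ and define on $X_i$
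\[
P_i^z(x)=\sigma_ix+e_i+\sum_{l=1}^3z_l\sin(\lambda_lx+\phi_i(\tau_l)),\qquad v_i=\sgn P_i^z-\sgn(\sigma_ix).
\]
Each $v_i$ has bounded support. The limiting form of the SHE equations is
\begin{align}
\int_{X_i}v_i\,dx&=0,&&1\le i\le d,\label{eq:lim1}\\
\psi(\tau_l)+\lambda_l\sum_{i=0}^d\int_{X_i}v_i(x)\sin(\lambda_lx+\phi_i(\tau_l))\,dx&=0,&&l=1,2,3.\label{eq:lim2}
\end{align}

\begin{lemma}\label{lem:limit}
For every $K$ there are $\lambda$, $\tau$ and $z$ solving \eqref{eq:lim1}--\eqref{eq:lim2} such that $P_0^z,\dots,P_d^z$ have at least $K$ sign changes in total.
\end{lemma}

\begin{proof}
The first two frequencies will create a near-tangency, and the third will break it into many pulses.

\smallskip\noindent\textbf{Step 1: parameters.} Given $D\ge0$ and $y=(y_1,\dots,y_d)$, put $y_0=0$ and
\begin{align*}
Q_i(x)&=D\Big[\sin(x+\phi_i(\tau_1))-\tfrac12\sin(2x+\phi_i(\tau_2))\Big]+\lambda^{-3/2}\sin(\lambda x+\phi_i(\tau_3)),\\
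P_i(x)&=\sigma_i(x-y_i)+Q_i(x)-Q_i(y_i),\\
W_i&=\{x\in X_i:\ \sigma_i(x-y_i)P_i(x)<0\}.
\end{align*}
Since $Q_0(0)=0$, the family $(P_i)$ has the form $(P_i^z)$.

Choose $D_0>0$ so that $\epsilon_0\big(\sigma_0x+D_0(\sin x-\frac12\sin2x)\big)<0$ for some $x>0$. For $D=D_0$ and large $\lambda$, the measure $|W_0|$ is then bounded below by a positive constant, independently of $\tau$, $y$ and $\lambda$.

The derivative of the bracket in $Q_i$ is $O(|x|+|\tau_1-\tau_2|)$. Hence we can fix $\delta>0$ with $\psi(-\delta)<0<\psi(\delta)$ such that, for large $\lambda$,
\[
|Q_i'(x)|\le|\sigma_i|/2\qquad\text{whenever } |x|\le\delta,\quad\tau\in[-\delta,\delta]^3,\quad0\le D\le D_0.
\]
Next fix $\eta>0$ with $2(d+1)\eta<|\psi(\pm\delta)|$. From now on $\lambda$ is large, $D\in[0,D_0]$, and $(\tau,y)$ lies in the box
\[
[-\delta,\delta]^3\times[-\eta/\lambda,\eta/\lambda]^d.
\]
Then $W_i\subset\{\delta\le|x|\le C\}$, with $C$ independent of $\lambda$.

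\smallskip\noindent\textbf{Step 2: choice of $D$.} We can write
\[
\frac{P_i(x)}{\sigma_i(x-y_i)}=A_i(x)+DB_i(x),
\]
where $A_i$ and $B_i$ are continuous and independent of $D$, $A_i\ge1/2$, and $B_i\to0$ at infinity. For $D>0$ it follows that $W_i=\{B_i/A_i<-1/D\}$ up to a null set. Thus $\sum_i|W_i|$ vanishes at $D=0$, is nondecreasing in $D$, and is strictly increasing once it is positive. It is also continuous in $(D,\tau,y)$, because the zeros of $P_i$ are isolated. So there is a unique $D=D(\tau,y)\in(0,D_0)$ such that
\begin{equation}\label{eq:mass}
\sum_{i=0}^d|W_i|=\frac\eta\lambda,
\end{equation}
and it depends continuously on $(\tau,y)$.

\smallskip\noindent\textbf{Step 3: solving the equations.} The function $v_i$ is the sum of $\sgn(\sigma_i(x-y_i))-\sgn(\sigma_ix)$ and a function of modulus $2$ supported on $W_i$. With $D=D(\tau,y)$ this gives
\[
\Big|\int_{X_i}v_i\,dx+2\epsilon_iy_i\Big|\le\frac{2\eta}\lambda,\qquad\sum_{i=0}^d\|v_i\|_{L^1}\le\frac{2(d+1)\eta}\lambda.
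\]
Therefore $-\epsilon_i\int v_i$ is nonnegative on the face $y_i=\eta/\lambda$ of the box, and nonpositive on the opposite face. Similarly, the left-hand side of \eqref{eq:lim2} is positive on the face $\tau_l=\delta$, and negative on the opposite face. These $d+3$ functions are continuous on the box. By the Poincar\'e--Miranda theorem \cite{Kulpa}, continuous functions with such signs on opposite faces have a common zero. We obtain a solution for every large $\lambda$.

\smallskip\noindent\textbf{Step 4: counting sign changes.} Suppose that these solutions have fewer than $K$ sign changes along a sequence $\lambda\to\infty$. Up to finitely many points, the sets $W_i$ then consist of at most $K$ intervals in total. By \eqref{eq:mass}, one of them, say $(a,b)$ in $X_i$, satisfies $\eta/K\le\lambda(b-a)\le\eta$. Moreover $P_i(a)=P_i(b)=0$. Apart from its term of frequency $\lambda$, the function $P_i$ has a uniformly bounded second derivative. Hence
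\[
R_\lambda(s):=\sgn(\sigma_ia)\,\lambda^{3/2}P_i(a+s/\lambda)=\alpha_\lambda+\beta_\lambda s+\sin(s+\omega_\lambda)+O(s^2\lambda^{-1/2})
\]
for some real $\alpha_\lambda,\beta_\lambda,\omega_\lambda$. As $R_\lambda$ vanishes at $0$ and at $\lambda(b-a)$, both $\alpha_\lambda$ and $\beta_\lambda$ are bounded. Along a subsequence, $R_\lambda$ converges locally uniformly to
\[
R(s)=\alpha+\beta s+\sin(s+\omega).
\]
Recall that $|a|\ge\delta$. For bounded $s$ and large $\lambda$, we therefore have $R_\lambda(s)<0$ exactly when $a+s/\lambda\in W_i$. By \eqref{eq:mass} and Fatou's lemma, $\{R<0\}$ has measure at most $\eta$. This forces $\beta=0$ and $\alpha\ge1$, so $R>0$ almost everywhere. But $R\le0$ on $[0,\eta/K]$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:threshold} - Part 3: integer frequencies}\label{ss:transfer}

Fix $K$ and a solution $(\lambda,\tau,z^*)$ given by Lemma \ref{lem:limit}. Translation by $2\theta$ is minimal on $\Gamma$. So the odd $n$ for which $n\theta$ lies in a given nonempty open subset of $\Gamma$ have bounded gaps. We can thus choose odd integers $n_l=n_l(N)$ with
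\[
n_l/N\to\lambda_l,\qquad n_l\theta\to\phi(\tau_l)\qquad(N\to\infty,\ l=1,2,3).
\]
Let $H_N=H^J\cup\{n_1,n_2,n_3\}$. For large $N$ this set has $k=d+3$ elements, a number independent of $K$. Also $m^*(H_N)\le m^*(H^J)<m_0$.

Let $\ell_1,\dots,\ell_d$ be the basis of $\operatorname{span}\{\sin jt:\ j\in H^J\}$ in which $\ell_i$ equals $1$ at $\theta_i$ and vanishes at the other switching angles. The elements of $\cP(H_N)$ are
\[
p_z=p_0+\frac1N\Big(\sum_{i=1}^de_i\ell_i+\sum_{l=1}^3z_l\sin n_lt\Big),\qquad z\in\R^{d+3}.
\]
Locally uniformly in $(x,z)$,
\begin{equation}\label{eq:conv}
Np_z(\theta_i+x/N)\to P_i^z(x),\qquad0\le i\le d.
\end{equation}
Consider the convex functions $\Phi_N(z)=N^2(\|p_z\|_{L^1}-\|p_0\|_{L^1})$. By \eqref{eq:F},
\[
\Phi_N(z)=N^2\int_I(|p_z|-u_0p_z)\,dt+\sum_{l=1}^3z_l\frac N{n_l}F(n_l\theta).
\]
The zeros of $p_0$ are simple. For bounded $z$, the integrand is therefore supported within $O(1/N)$ of $\theta_0,\dots,\theta_d$. By \eqref{eq:conv}, $\Phi_N$ converges locally uniformly to the convex function
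\[
\Phi(z)=\sum_{i=0}^d\int_{X_i}\big(|P_i^z|-\sgn(\sigma_ix)P_i^z\big)\,dx+\sum_{l=1}^3z_l\frac{\psi(\tau_l)}{\lambda_l}.
\]
Equations \eqref{eq:lim1}--\eqref{eq:lim2} say that $\nabla\Phi(z^*)=0$, so $z^*$ minimizes $\Phi$.

If $z\ne0$, then $P_i^z-\sigma_ix$ is a nonzero periodic function on $\R$ for some $i\ge1$. Fatou's lemma gives $\Phi(Tz)/T\to+\infty$ as $T\to+\infty$. Thus $\Phi$ has bounded sublevel sets. By convexity, minimizers $z_N$ of $\Phi_N$ stay bounded, and a subsequence converges to a minimizer $z'$ of $\Phi$.

Since $\Phi$ is constant on the segment from $z^*$ to $z'$, we have $|P_i^{z^*}+P_i^{z'}|=|P_i^{z^*}|+|P_i^{z'}|$ on $X_i$. Both functions have isolated zeros, so they have the same sign almost everywhere. By \eqref{eq:conv}, $u_{H_N}=\sgn p_{z_N}$ has at least $K$ switches in $I$ for some large $N$.

Put $H=H_N$, so that $\Var u_H\ge2K$. By Helly's theorem, the set $\{u\in\cK(H):\Var u\le K\}$ is compact in $L^1(I)$. It does not contain $u_H$, so the maximum of $m(u)$ on it is less than $m^*(H)$. For any $m$ strictly between these two values, \eqref{eq:sym} and Proposition \ref{prop:basic}(ii) give $K\le M_\cU(H,m)<\infty$. \qed

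\subsection{From bounded variation to bi-level signals}\label{ss:round}

The Hobby--Rice theorem \cite{HR} states that any $N$ integrable functions on an interval are orthogonal to some function with values $\pm1$ and at most $N$ switches. We combine it with repeated halving, as in \cite{SW,LSV}.

\begin{lemma}\label{lem:round}
Let $f_1,\dots,f_N\in L^\infty(I)$, and let $v:I\to[-1,1]$ have variation $V<\infty$. There is $u:I\to\{-1,1\}$ with at most $V/2+4N$ switches such that $\int_Iuf_i=\int_Ivf_i$ for all $i$.
\end{lemma}

\begin{proof}
The functions with values $\pm1$ and at most a given number of switches form a compact subset of $L^1(I)$. By approximation, we may assume that $v$ is a step function.

Suppose that more than $N$ maximal intervals of constancy of $v$ carry values in $(-1,1)$. These values can be moved along a line that preserves the $N$ integrals. The variation is affine along this line until two neighbouring values meet or one value reaches $\pm1$. Move up to the first such event, in a direction that does not increase the variation. This lowers the number of such intervals. Repeating, we reach a function with at most $N$ of them. At most $2N$ of its jumps are adjacent to these intervals, and the others have size $2$. So we may assume that $v$ has at most $K=V/2+2N$ jumps.

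Let $u',u''$ have values $\pm1$, with $K'$ and $K''$ switches. Choose $\chi$ with values $\pm1$ and at most $N$ switches, orthogonal to every $(u'-u'')f_i$. The two functions
\[
\tfrac12(u'+u'')\pm\tfrac12\chi\,(u'-u'')
\]
have values $\pm1$ and the same $N$ integrals as $(u'+u'')/2$. Together they have at most $K'+K''+2N$ switches, so one of them has at most $(K'+K'')/2+N$.

Now write $v=\sum_{l\ge1}2^{-l}v_l$, where each $v_l$ has values $\pm1$ and jumps only where $v$ does. Starting from $v_r$, combine successively with $v_{r-1},\dots,v_1$ in the way just described. The number of switches never exceeds $K+2N$. The result has the integrals of $\sum_{l<r}2^{-l}v_l+2^{1-r}v_r$. Letting $r\to\infty$ and using compactness ends the proof.
\end{proof}

Inequality \eqref{eq:round} follows by applying Lemma \ref{lem:round} to the functions $\sin jt$, $j\in H\cup\{1\}$, and reflecting about $\pi/2$.

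\begin{proof}[Proof of Proposition \ref{prop:upper}]
For $m\le1$, apply \eqref{eq:round} to $m\sin t$. For the second bound, let $a=\sqrt{6\delta}$ and let $u(t)$ be the average of the extension of $u_H$ over $[t-a,t+a]$. Then $u\in\cK(H)$ and
\[
m(u)=\frac{\sin a}a\,m^*(H)\ge(1-\delta)m^*(H),\qquad\Var u\le\frac\pi{2a}\le\delta^{-1/2}.
\]
It remains to apply \eqref{eq:round} to $(m/m(u))u$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We asked whether the bound of \cite{BEO} on the number of switches can be made independent of the frequencies when all targets except the fundamental are zero. For bi-level signals the answer has two sharp thresholds, and both negative statements hold for every set of levels.
\begin{itemize}
\item[1.] \textit{Number of harmonics}: such a bound exists for two eliminated harmonics, and does not exist for three.
\item[2.] \textit{Amplitude}: a bound depending only on $|H|$ exists for the solvable problems with $m\le m_0$ if and only if $m_0\le1$.
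\end{itemize}

The following questions remain open.
\begin{itemize}
\item[1.] \textbf{The worst-case exponent.} For three harmonics of order at most $n$, the largest finite value of $M(H,m)$ is at least $cn^{1/6}$ by Theorem \ref{th:three}. It is $O(n)$ by \eqref{eq:round}, since $\Var u_H\le n$. We do not know its true order.
\item[2.] \textbf{Rates near $m=1$.} The proof of Theorem \ref{th:threshold} uses recurrence on a torus, and gives no bound on the frequencies needed to force $K$ switches.
\end{itemize}

\end{document}
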